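# How much can the implicit Euler method chatter? Sharp bounds for sliding mode systems with many switching surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the undisturbed system $\dot y=Mu$, $u_i\in-\alpha_i\,\mathrm{sgn}(y_i)$, with $m$ relays. The matrix $M$ is symmetric, $\|M-I\|\le\varepsilon\le1/2$, and the gains, which may be unequal, satisfy $\sum\alpha_i^2\le1$. For $m\ge C\varepsilon^{-2}$, the worst-case total variation of the input computed by the implicit Euler method is $\exp(\Theta(\varepsilon^2m))$, up to powers of $\varepsilon$. Over $N$ steps the variation is at most $\sqrt{3N}$. For fixed $\varepsilon$ and $\delta>0$, this bound is attained up to a constant with $O(N^\delta)$ relays, and the order $N^{1/2-\delta}$ is attained with $O(\log N)$ relays. The lower bounds hold on channels that slide exactly and whose continuous-time input is identically zero. Other channels of the examples switch often, and this is shown to be necessary. Uniformly in $m$, the input converges in $L^1$ with order exactly $1/2$.

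**Key-words:** sliding modes, backward Euler method, numerical chattering, multiple switching surfaces, lower bounds.

## 1 Introduction

Explicit discretizations of sliding mode controllers produce numerical chattering [7]. Acary and Brogliato [1] proposed the implicit Euler method as a remedy for inclusions $\dot x\in f(t,x)-B\,\mathrm{Sgn}(Cx+D)$ such that $PB=C^T$ for some $P=P^T>0$. They emphasize that the method stabilizes the derivative as well as the state, and that it handles any number of switching surfaces. On a scalar example they observe that the input converges in $L^1$ with order one. The method has since been extended to disturbed systems [2] and to many other controllers [4], and the variation of the input has been used to measure its chattering [9]. Some implicit differentiators are known to chatter [15], but they lie outside the class of [1].

We ask how far the absence of chattering survives when the number of surfaces grows. The closest results concern related problems:

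- For polyhedral stop operators and Skorokhod maps there are Lipschitz estimates whose constants depend on the polyhedron [6, 10, 11].
- For gradient flows there are dimension-free error estimates [13, 14].
- Regularization paths may have exponentially many breakpoints [8, 12].

Our upper bounds adapt the first two groups of results. The constructions in the third group use ill-conditioned data and count the breakpoints regardless of their size. A large total variation requires much more, because the squares of the jumps of the input have a bounded sum.

The main contribution is a lower bound, given by an explicit system whose matrix is arbitrarily close to the identity. It determines the exponential dependence on the number of surfaces, up to a constant in the exponent, and the exact power of the time step. We know of no earlier lower bound of this kind for the class of [1]. The construction exploits the fact that cancellations in a matrix are lost when its inputs change at different times, an effect familiar from chaotic relaxation [5].

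Section 2 isolates the numerical error that will be amplified. Section 3 introduces the class of systems and states the results. The upper bounds are proved in Section 4 and the lower bounds in Section 5. Section 6 concludes.

**Notations and definitions:** $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the spectral norm, and $H_{\bullet g}$ is the $g$th column of $H$. We set $\mathrm{sgn}(0)=[-1,1]$. The time step is $h$, $t_k=kh$ and $T=Nh$ with $N\ge2$. The variation of a sequence is $\mathrm{Var}(u_k)=\sum_{k=1}^{N-1}|u_{k+1}-u_k|$.

## 2 A simple example

For $\dot x\in-\mathrm{sgn}(x)$ the implicit input is monotone, so its variation is at most one for every $h$. Consider now a relay whose switching surface is crossed:
$$\dot x=-7-s,\qquad s\in\mathrm{sgn}(x),\qquad x(0)=6h. \tag{1}$$
The exact solution has $s=1$ until $t=3h/4$, and $s=-1$ afterwards. The implicit step $x_1=x_0-7h-hs_1$, $s_1\in\mathrm{sgn}(x_1)$, gives $s_1=-1$ at once. The method therefore misses a pulse of area $3h/2$.

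This is harmless for (1). In Section 5 the same missing pulse advances a whole network of relays by one step, and it is the only source of error there.

## 3 A class of sliding mode systems

We study
$$\dot y(t)=Mu(t),\qquad u_i(t)\in-\alpha_i\,\mathrm{sgn}(y_i(t)),\quad 1\le i\le m, \tag{2}$$
and its implicit discretization from $y_0=y(0)$,
$$y_{k+1}=y_k+hMu_{k+1},\qquad u_{k+1,i}\in-\alpha_i\,\mathrm{sgn}(y_{k+1,i}). \tag{3}$$
Equation (2) is the nominal dynamics of the sliding variable under an equivalent-control-based controller.

**Assumption 1.** $M=M^T$, $\|M-I\|\le\varepsilon$ with $0<\varepsilon\le1/2$, all $\alpha_i>0$, and $|\alpha|\le1$.

The system belongs to the class of [1], with $f=0$, $D=0$, $C=\mathrm{diag}(\alpha)$, $B=MC$ and $P=M^{-1}$. As recalled in Section 4, (2) is a convex gradient flow and (3) is its proximal discretization. Both therefore have unique solutions [3]. The inputs are unique too, since $M$ is invertible. Let $u^h$ be the function equal to $u_k$ on $(t_{k-1},t_k)$.

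**Proposition 1.** *Let Assumption 1 hold. Then, for every $h$ and $y_0$:*

**(i)** $\mathrm{Var}(u_k)\le\sqrt{3N}$.

**(ii)** $\mathrm{Var}(u_k)\le2\varepsilon^{-1}\exp(2\varepsilon^2m)$.

**(iii)** $\|u^h-u\|_{L^2(0,T)}\le6\sqrt h$.

**(iv)** *If $u$ is piecewise constant with $J$ jumps on $[0,T]$, then $\mathrm{Var}(u_k)\le C(J+1)\log N$, where $C$ is an absolute constant.*

A set $O$ of channels is called *silent* if $y_O(t)=0$ and $u_O(t)=0$ on $[0,T]$, and $y_{k,O}=0$ for $0\le k\le N$. On these channels both systems slide exactly, and any nonzero discrete input is a numerical artefact.

**Proposition 2.** *Let $0<\varepsilon\le1/2$, let $K\ge4$ be a power of two, and let $n\ge2$. Suppose that $m\ge15Kn$, $N\ge2(6K)^n$ and $h>0$. There exist $M$ and $\alpha$ satisfying Assumption 1, an initial state, and a silent set $O$ of $K$ channels, such that*
$$\mathrm{Var}(u_{k,O})\ge\Gamma,\qquad \|u^h_O-u_O\|_{L^1(0,T)}\ge\frac{h\Gamma}{2},\qquad\text{where }\ \Gamma=\frac{\varepsilon^2}{560}\Big(\frac{\varepsilon\sqrt K}{70}\Big)^n .$$

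**Corollary 1.** *Fix $0<\varepsilon\le1/2$ and $0<\delta<1/2$, and let $h=1/N$. There are systems satisfying Assumption 1, with initial states and silent sets $O$, that have the following properties. The data may depend on $N$, and the constants $c,C>0$ depend only on $\varepsilon$ and $\delta$.*

**(a)** *For each $m\ge1.2\cdot10^6\varepsilon^{-2}$ and all large $N$,*
$$\mathrm{Var}(u_{k,O})\ge\frac{\varepsilon^2}{1120}\exp(10^{-6}\varepsilon^2m).$$

**(b)** *For all large $N$, with $m\le CN^\delta$,*
$$\mathrm{Var}(u_{k,O})\ge c\sqrt N,\qquad\|u^h-u\|_{L^1(0,1)}\ge c\sqrt h.$$

**(c)** *For all large $N$, with $m\le C\log N$,*
$$\mathrm{Var}(u_{k,O})\ge cN^{1/2-\delta},\qquad\|u^h-u\|_{L^1(0,1)}\ge ch^{1/2+\delta}.$$

**Proof:** We apply Proposition 2 three times.

(a) Take $K$ in $[(140/\varepsilon)^2,\,2(140/\varepsilon)^2)$ and $n=\lfloor m/(15K)\rfloor\ge2$. Then $\Gamma\ge2^n\varepsilon^2/560$ and $n\ge\varepsilon^2m/588000-1$.

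(b) Fix $n\ge1/\delta$, and take the largest power of two $K$ with $2(6K)^n\le N$. Then $K\le N^\delta$ and $N<2(12K)^n$.

(c) Fix $K$ with $\varepsilon\sqrt K/70\ge(6K)^{1/2-\delta}$, and take the largest $n$ with $2(6K)^n\le N$. Then $n\le\log N$ and $(6K)^n>N/(12K)$. □

Part (a) matches (ii), and part (b) matches (i) and (iii). By (ii), the number of relays in (c) has the smallest possible order.

## 4 Upper bounds on the chattering

Let $\langle v,w\rangle=v^TMw$, with norm $|v|_M$. Then $|v|^2\le2|v|_M^2$, and every input satisfies $|u|_M\le\Lambda:=\sqrt{3/2}$. Put $z=M^{-1}y$ and $\varphi(z)=\sum_i\alpha_i|(Mz)_i|$. Then $\dot z=u$, and the relay law says that $-u$ is a subgradient of $\varphi$:
$$\varphi(z')\ge\varphi(z)-\langle u,z'-z\rangle\quad\text{for all }z'. \tag{4}$$
The function $\varphi$ is $\Lambda$-Lipschitz for $|\cdot|_M$.

Choose any $u_0$ satisfying the relay law at $y_0$, and let $e_k=|u_k|_M^2$. Monotonicity of the sign function gives
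$$(u_k-u_{k+1})_i\,(Mu_{k+1})_i\ge0\quad\text{for all }i. \tag{5}$$
Summing over $i$, we obtain
$$|u_{k+1}-u_k|_M^2\le e_k-e_{k+1}. \tag{6}$$

**Proof of Proposition 1 (i):** By (6), $\sum_k|u_{k+1}-u_k|^2\le2\Lambda^2=3$. The Cauchy–Schwarz inequality concludes. □

**Proof of (ii):** We use the Lyapunov function known from the theory of polyhedral stop operators (see [10]). Let $a_i$ be the $i$th coordinate vector, scaled so that $|a_i|_M=1$. Let $\Pi_I$ be the $M$-orthogonal projection on $\mathrm{span}\{a_j:j\in I\}$.

If $i\notin I$, then $|\Pi_Ia_i|_M\le\varepsilon$. Indeed, take two Euclidean unit vectors with disjoint supports. Their Gram matrix for $\langle\cdot,\cdot\rangle$ has eigenvalues $\lambda_1,\lambda_2\in[1-\varepsilon,1+\varepsilon]$. The squared cosine of their $M$-angle is thus at most $1-4\lambda_1\lambda_2/(\lambda_1+\lambda_2)^2\le\varepsilon^2$.

Define
$$R_0=0,\qquad R_{j+1}^2=R_j^2+\frac{(1+\varepsilon R_j)^2}{1-\varepsilon^2},\qquad Q(\zeta)=\max_I\big(R_{|I|}^2+|\zeta-\Pi_I\zeta|_M^2\big).$$
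The set $Z=\{Q\le R_m^2\}$ is compact, contains $0$, and lies in the $M$-ball of radius $R_m$. We claim that
$$\zeta\in Z,\quad\zeta'\in\zeta+\mathbb Ra_i,\quad|\langle a_i,\zeta'\rangle|\le1\quad\Longrightarrow\quad\zeta'\in Z. \tag{7}$$
Let $I$ attain the maximum in $Q(\zeta')$. Comparison with the empty set gives $|\Pi_I\zeta'|_M\le R_{|I|}$. If $i\notin I$, adding $i$ to $I$ decreases the squared distance by
$$\frac{\langle a_i-\Pi_Ia_i,\zeta'\rangle^2}{|a_i-\Pi_Ia_i|_M^2}\le R_{|I|+1}^2-R_{|I|}^2 .$$
Some maximizing set therefore contains $i$. Its term has the same value at $\zeta$ and at $\zeta'$, so $Q(\zeta')\le Q(\zeta)$. This proves (7).

Let $S(v)=\max_{\zeta\in Z}\langle\zeta,v\rangle\ge0$, and write $u_k-u_{k+1}=\sum_i\eta_ia_i$. By (5) there are signs $\sigma_i$ with $\sigma_i\eta_i\ge0$ and $\sigma_i\langle a_i,u_{k+1}\rangle\ge0$. Approximate $u_{k+1}$ by vectors $v$ with $\sigma_i\langle a_i,v\rangle>0$ for all $i$. A maximizer $\zeta$ for such a $v$ satisfies $\sigma_i\langle a_i,\zeta\rangle\ge1$, since otherwise (7) would allow us to improve it along $\sigma_ia_i$. By compactness, some maximizer for $u_{k+1}$ satisfies the same inequalities. Hence
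$$S(u_k)\ge S(u_{k+1})+\sum_i|\eta_i|\ge S(u_{k+1})+|u_k-u_{k+1}|_M .$$
Summation gives $\mathrm{Var}(u_k)\le\sqrt2\,\Lambda R_m=\sqrt3R_m$. Finally, $1+\varepsilon^2R_{j+1}^2\le(1+3\varepsilon^2)(1+\varepsilon^2R_j^2)$, so $R_m\le\varepsilon^{-1}\exp(3\varepsilon^2m/2)$. □

**Proof of (iii):** The argument follows the approach of [13, 14]. Let $\varphi_k=\varphi(z_k)$ and $r_k=\varphi_k-\varphi_{k+1}-he_{k+1}$. By (4) and (6), $0\le r_k\le h(e_k-e_{k+1})$, so $\sum r_k\le\Lambda^2h$. Define
$$D_j(t)=\varphi_j-\varphi(z(t))+\langle u(t),z_j-z(t)\rangle\ge0 .$$
For $t=t_k+\lambda h$ with $0<\lambda<1$, put $z^h=(1-\lambda)z_k+\lambda z_{k+1}$ and $\bar D=(1-\lambda)D_k+\lambda D_{k+1}$. Then
$$\langle u,z-z^h\rangle=(1-\lambda)\varphi_k+\lambda\varphi_{k+1}-\varphi(z)-\bar D,$$
$$-\langle u_{k+1},z-z^h\rangle\le\varphi(z)-\varphi_{k+1}-(1-\lambda)he_{k+1}.$$
Adding these relations gives $\frac12\frac d{dt}|z-z^h|_M^2\le(1-\lambda)r_k-\bar D$. Thus $|z-z^h|_M\le\Lambda h$ and $\int_0^T\bar D\le\Lambda^2h^2/2$. Since $\frac d{dt}\varphi(z)=-|u|_M^2$ almost everywhere, it follows that
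$$\Big|\int_0^{t_j}|u|_M^2\,dt-h\sum_{k=1}^je_k\Big|\le2\Lambda^2h\quad\text{for all }j. \tag{8}$$

Next, $r_j\ge0$ yields
$$0\le D_{j+1}\le D_j+\tfrac h2\big(|u|_M^2-e_{j+1}-|u-u_{j+1}|_M^2\big).$$
Taking $j=k$ and $j=k+1$, we get
$$(1-\lambda)|u-u_{k+1}|_M^2+\lambda|u-u_{k+2}|_M^2\le\tfrac2h\bar D+|u|_M^2-e_{k+2}.$$
By (8), the integral of the right-hand side over $[0,T]$ is at most $4\Lambda^2h$. Moreover, $|u-u_{k+1}|_M^2$ is at most twice the left-hand side plus $2\lambda|u_{k+2}-u_{k+1}|_M^2$. With (6), this gives $\int_0^T|u-u^h|^2\le18\Lambda^2h=27h$. □

**Proof of (iv):** Suppose that $u$ is constant on $(t_a,t_b)$, with $|u|_M^2=e$. By (8) and the monotonicity of $e_k$,
$$-\frac{4\Lambda^2}{b-k+1}\le e_k-e\le\frac{4\Lambda^2}{k-a},\qquad a<k\le b .$$
Consider a block of indices $i,\dots,j$ with $0<j-i\le\min(i-a,\,b-j+1)$. By (6), its variation in the $M$-norm is at most $\sqrt{(j-i)(e_i-e_j)}\le\sqrt8\Lambda$. A dyadic decomposition from both ends covers the indices $a+1,\dots,b$ with $O(\log N)$ such blocks. We do this between consecutive jumps of $u$. At most $2J$ increments remain, each of norm at most $2$. □

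## 5 A chattering system

We now prove Proposition 2. Throughout this section,
$$\kappa=\varepsilon/140,\qquad\theta=\kappa/\sqrt K,\qquad d_\ell=h(6K)^{n+1-\ell}.$$
We fix a $K\times K$ Hadamard matrix $H$. Its entries are $\pm1$ and $\|H\|=\sqrt K$.

The relays are arranged in $n$ layers. From one layer to the next, the number of switches is multiplied by $2K$ and the gain by $\theta$. Because $M$ is symmetric, each layer also acts back on the preceding one. Waveforms of mean zero prevent this action from accumulating, and the remainder is compensated exactly.

### 5.1 The waveforms

Each layer has $7K$ relays $i=(g,r)$, with $1\le g\le K$ and $0\le r\le6$. Put
$$p_i=\frac{6(g-1)+r}{6K}\in[0,1].$$
On $(0,6)$, let $\psi_i=-1$ on $(1+p_i,4+p_i)$ and $\psi_i=1$ elsewhere. The primitive $\Psi_i(\tau)=\int_0^\tau\psi_i$ satisfies
$$\Psi_i(1+p_i)=1+p_i,\qquad\Psi_i(4+p_i)=p_i-2,\qquad\Psi_i(6)=0,\qquad|\Psi_i|\le2 .$$

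We prescribe signals $s^\ell(t)\in[-1,1]^{7K}$. In the first layer, $s^1_i(t)=1$ for $t<(1+p_i)d_1$, and $s^1_i(t)=-1$ afterwards.

For $\ell\ge2$, the signal vanishes outside certain disjoint intervals called *episodes*. An episode of layer $\ell$ is an interval $(t_*,t_*+6d_\ell)$ together with a sign vector $\sigma\in\{\pm1\}^K$. On it,
$$s^\ell_{g,r}(t)=\sigma_g\,\psi_{g,r}\big((t-t_*)/d_\ell\big).$$
The episodes are defined recursively.

- For each $g$, layer 2 has an episode starting at $(1+p_{g,0})d_1$, with sign vector $H_{\bullet g}$.
- An episode $(t_*,\sigma)$ of a layer $\ell<n$ has two children in layer $\ell+1$ for each $g$. One starts at $t_*+(1+p_{g,0})d_\ell$, with sign vector $\sigma_gH_{\bullet g}$. The other starts at $t_*+(4+p_{g,0})d_\ell$, with sign vector $-\sigma_gH_{\bullet g}$.

Since $6d_{\ell+1}=d_\ell/K$, the children fill the second and fifth sixths of their parent. Layer $\ell\ge2$ has $K(2K)^{\ell-2}$ episodes, all inside $(d_1,2d_1)$ and starting at multiples of $d_\ell$. All jumps of all signals occur at multiples of $h$.

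### 5.2 The couplings

For $\ell=n,n-1,\dots,2$ in turn, we define numbers $\beta^\ell_r$, $w^\ell_{i,q}$ and $\gamma^\ell_{i,q}$. Set
$$\beta^n_r=0,\qquad\beta^\ell_r=\frac{\theta^2}{6K}\sum_j\gamma^{\ell+1}_{j,r}\,\Psi_j(r)\quad(\ell<n), \tag{9}$$
where $j$ runs over the $7K$ relays of a layer. For $i=(g,r)$, write $p=p_i$ and $\beta=\beta^\ell_r$, and set
$$(w^\ell_{i,1},\dots,w^\ell_{i,6})=\big(1+3p-\beta,\ -2,\ -\tfrac12-2p+\beta,\ -\tfrac12-2p+\beta,\ 2,\ p-\beta\big). \tag{10}$$
These six numbers add up to zero. With $w^\ell_{i,0}=w^\ell_{i,7}=0$, let
$$\gamma^\ell_{i,q}=\tfrac12(w^\ell_{i,q}-w^\ell_{i,q+1}),\qquad0\le q\le6 .$$
If $|\gamma^{\ell+1}|\le5$, then $|\beta^\ell|\le12\theta^2\le1$, so $|w^\ell|\le5$ and $|\gamma^\ell|\le5$. These entrywise bounds therefore hold in every layer.

Define the $7K\times7K$ matrices
$$(A_\ell)_{(g,r),(g',q)}=H_{gg'}\,\gamma^\ell_{(g,r),q}\quad(2\le\ell\le n),\qquad A_{n+1}=0 .$$
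For $s\in\mathbb R^{7K}$, the Cauchy–Schwarz inequality in $q$ gives
$$(A_\ell s)_{g,r}^2\le7\cdot25\sum_q(Hs_{\bullet,q})_g^2 .$$
Summing over $g$ and $r$ yields the first bound below. The second follows from the size of the entries:
$$\|A_\ell\|\le35\sqrt K,\qquad|\theta^2(A_\ell^Ts)_i|\le35\kappa^2\le1\ \text{ for }s\in[-1,1]^{7K}. \tag{11}$$

**Lemma 1.** *For $2\le\ell\le n$, let $x^\ell(0)=0$ and*
$$\dot x^\ell=-s^\ell+A_\ell s^{\ell-1}+\theta^2A_{\ell+1}^Ts^{\ell+1}, \tag{12}$$
*where the last term is absent for $\ell=n$. Then $s^\ell_i(t)\in\mathrm{sgn}(x^\ell_i(t))$ for all $i$ and almost all $t$.*

**Proof:** Fix $i=(g,r)$, $p=p_i$ and $\beta=\beta^\ell_r$. Summation by parts gives
$$(A_\ell s^{\ell-1})_i=\sum_{g'}H_{gg'}\sum_{q=1}^6w^\ell_{i,q}\,\frac{s^{\ell-1}_{g',q}-s^{\ell-1}_{g',q-1}}2 .$$
Within a parent episode with sign vector $\sigma'$, the last fraction equals $\sigma'_{g'}$ on the $q$th sixth of the first child attached to $g'$. It equals $-\sigma'_{g'}$ on the $q$th sixth of the second child, and it vanishes elsewhere. For $\ell=2$ the same holds with $\sigma'_{g'}=1$ and no second child.

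Hence $(A_\ell s^{\ell-1})_i=\sigma_gw^\ell_{i,q}$ on the $q$th sixth of an episode $(t_*,\sigma)$ of layer $\ell$, and it is zero outside the episodes. So each of the three terms in (12) vanishes outside the episodes of layer $\ell$ and has zero integral over each of them. Consequently $x^\ell=0$ outside the episodes, where the inclusion holds.

Inside an episode $(t_*,\sigma)$, write
$$X(\tau):=\frac{\sigma_g}{d_\ell}\,x^\ell_i(t_*+\tau d_\ell)=-\Psi_i(\tau)+W(\tau)+F(\tau).$$
Here $W(0)=0$, $W$ has slope $w^\ell_{i,q}$ on $(q-1,q)$, and $F$ comes from the last term of (12). By (11), $|F'|\le1$. Each completed child contributes zero to $F$, so $F$ vanishes outside $(1,2)\cup(4,5)$.

At $\tau=1+p$, exactly $r$ sixths of the first child attached to $g$ have elapsed. For $j=(g',r')$, the integral of $s^{\ell+1}_j$ up to that time is $\sigma_gH_{g'g}\,d_{\ell+1}\Psi_j(r)$. Its coefficient in (12) is $\theta^2H_{g'g}\gamma^{\ell+1}_{j,r}$. Since $H_{g'g}^2=1$, formula (9) gives $F(1+p)=\beta$. The second child has the opposite signs, so $F(4+p)=-\beta$. For $\ell=n$ these identities hold with $F=0$ and $\beta=0$.

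By (10), $W(1+p)=1+p-\beta$ and $W(4+p)=p-2+\beta$. Therefore
$$X(0)=X(1+p)=X(4+p)=X(6)=0 .$$
On $(1,2)$ we have $X'=-\psi_i-2+F'\le0$, and on $(4,5)$ we have $X'=-\psi_i+2+F'\ge0$. On $[0,1]$, $[2,4]$ and $[5,6]$, the function $X$ is affine. It follows that $X\le0$ on $[1+p,4+p]$ and $X\ge0$ elsewhere. This says that $\psi_i\in\mathrm{sgn}(X)$. □

### 5.3 A network advanced by one step

We add two relays $b$ and $c$. The first supplies a constant bias, and the second reproduces (1). Let $\mu=7+14\kappa^2$, and order the blocks as $b,c,1,\dots,n$. Let $M_0$ be the symmetric block tridiagonal matrix with identity diagonal blocks and with subdiagonal blocks
$$\kappa\mu,\qquad-2\theta\mathbf 1,\qquad-\theta A_2,\ \dots,\ -\theta A_n,$$
where $\mathbf 1\in\mathbb R^{7K}$ is the vector of ones. Each subdiagonal block has norm at most $35\kappa$. Hence $\|M_0-I\|\le70\kappa=\varepsilon/2$.

The gains are $\alpha_b=1/2$, $\alpha_c=\kappa/2$, and $\alpha^{(\ell)}=\kappa\theta^\ell/2$ in layer $\ell$. In the variables $x_i=y_i/\alpha_i$ and $s_i=-u_i/\alpha_i\in\mathrm{sgn}(x_i)$, system (2) consists of (12) and
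$$\dot x_b=-s_b-\kappa^2\mu s_c,\qquad\dot x_c=-s_c-\mu s_b+2\theta^2\mathbf 1^Ts^1,\qquad\dot x^1=-s^1+2s_c\mathbf 1+\theta^2A_2^Ts^2. \tag{13}$$
Let $s^*$ consist of the signals of Section 5.1, together with $s_b=1$ and $s_c=-1$. Denote its value on $(t_{k-1},t_k)$ by $s^*_k$.

**Lemma 2.** *This network has two initial states with the following properties on $[0,T]$.*

1. *From the first, the exact signal is $s^*(t)$ and the discrete signal at step $k$ is $s^*_k$.*
2. *From the second, the exact signals of the layers $1,\dots,n$ are still those of $s^*(t)$, but the discrete signal at step $k$ is $s^*_{k+1}$.*

**Proof:** By uniqueness, it suffices to exhibit the solutions. In both cases take $x_b(0)=2T+4h$. Since $|\dot x_b|\le2$, the exact and discrete values of $x_b$ stay positive up to time $T+h$.

*First state.* Integrate (12)–(13) with $s=s^*$ and the conditions
$$x_c(0)=0,\qquad x^1_i\big((1+p_i)d_1\big)=0,\qquad x^\ell(0)=0\quad(\ell\ge2),$$
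and call the result $x^*$. We have $\dot x^*_c\le-6$, and $\dot x^{*1}_i\le0$ by (11). Together with Lemma 1, this shows that all the sign inclusions hold, so $x^*$ is the exact solution. The signal is constant on each time step and the graph of sgn is closed. The pairs $(x^*(t_k),s^*_k)$ therefore solve the implicit scheme.

*Second state.* Take $x_c(0)=6h$ and $x^\ell(0)=x^{*\ell}(h)$ for $1\le\ell\le n$. Before time $d_1$ we have $\dot x^{*1}=-3\cdot\mathbf 1$, and the other layers are at rest. Thus $x^1(0)=x^{*1}(0)-3h\mathbf 1>0$, and $x^\ell(0)=0$ for $\ell\ge2$.

In continuous time, $x_c$ initially follows (1), so $s_c=1$ until $3h/4$. Meanwhile $\dot x^1=\mathbf 1$, and the other layers stay at rest. Hence
$$x^1(3h/4)=x^{*1}(0)-\tfrac94h\mathbf 1=x^{*1}(3h/4).$$
From that time on, the signal $s^*$ satisfies all the inclusions.

In discrete time, apply $s^*_{k+1}$ at step $k$. The layers then take the values $x^{*\ell}(t_{k+1})$, and $x_{c,k}\le6h-6kh\le0$ for $k\ge1$. All the inclusions of the scheme hold. □

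### 5.4 The silent channels

**Proof of Proposition 2:** Take two copies of the network, started from the two states of Lemma 2, with inputs $u'$ and $u''$. Define a matrix $V$ with $K$ rows by
$$\big(V(u',u'')\big)_g=\tfrac\varepsilon4\,(u'_{j_g}-u''_{j_g}),$$
where $j_g$ is the relay $(g,3)$ of layer $n$. Add a set $O$ of $K$ relays with gain $\alpha^{(n)}$ and initial state zero, and put
$$M=\begin{pmatrix}\mathrm{diag}(M_0,M_0)+V^TV&-V^T\\-V&I\end{pmatrix}.$$
Since $\|V\|=\sqrt2\,\varepsilon/4$, we have $\|M-I\|\le\varepsilon/2+\|V\|+\|V\|^2\le\varepsilon$. Also,
$$|\alpha|^2=\tfrac12\Big(1+\kappa^2+7K\kappa^2\sum_{\ell=1}^n\theta^{2\ell}\Big)+\tfrac14K\kappa^2\theta^{2n}<1 .$$
The number of relays is $14Kn+K+4\le15Kn$. To reach $m$, add decoupled relays at rest with small gains. Assumption 1 holds.

If $u_O=V(u',u'')$, then $y_O$ stays at zero and the two copies evolve independently, each with matrix $M_0$. This input satisfies the relay law, because its components have modulus at most $\varepsilon\alpha^{(n)}/2<\alpha^{(n)}$. By uniqueness, this describes the solutions of both (2) and (3). Lemma 2 now gives $u_O(t)=0$, so $O$ is silent, whereas
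$$(u_{k,O})_g=\tfrac\varepsilon4\,\alpha^{(n)}\,(s^*_{k+1}-s^*_k)_{j_g}.$$

In each episode of layer $n$, each relay $j_g$ changes sign twice, and these $2K$ times are distinct. This gives $(2K)^n/2$ indices $k$ with $|u_{k,O}|\ge\varepsilon\alpha^{(n)}/2$. They satisfy $d_1<t_k<2d_1\le T$. The sum of $|u_{k,O}|$ over these indices is at least
$$\frac{(2K)^n}2\cdot\frac\varepsilon2\cdot\frac{\kappa\theta^n}2=\frac{\varepsilon\kappa}8(2K\theta)^n=\frac\Gamma2,$$
which proves the $L^1$ bound.

All jumps of the relays $j_g$ occur at multiples of $3h$. Each of these values of $u_{k,O}$ is therefore preceded and followed by zero, and $\mathrm{Var}(u_{k,O})\ge\Gamma$. □

**Remark 1.** The exact input of the last layer jumps many times. Proposition 1 (iv) shows that any example with this much chattering must have many genuine switches in some channel.

**Remark 2.** The exact input of the whole system has variation at least $\frac\kappa2(2K\theta)^n\ge\Gamma$. Total variation is lower semicontinuous under weak convergence. Once the system and its initial state are fixed, every approximation with bounded inputs and converging states therefore has input variation at least $\Gamma$ in the limit. The exponential growth in $m$ of the variation of the full input cannot be removed by changing the numerical method.

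## 6 Conclusions

For a fixed system satisfying Assumption 1, the implicit Euler input has bounded variation as $h\to0$. The best bound grows exponentially with $\varepsilon^2m$, even without disturbances and with a nearly decoupled matrix. Uniformly in the number of surfaces, the worst variation on $[0,1]$ has order $h^{-1/2}$, and the worst $L^1$ error of the input has order $h^{1/2}$. Logarithmically many surfaces bring both exponents arbitrarily close to these limits, on channels where the exact controller does nothing.

The results are asymptotic, and the constants have not been optimized. The examples use geometrically decreasing gains. Whether exponential growth persists with equal gains and $M$ close to the identity is left open.

## References

[1] V. Acary, B. Brogliato. Implicit Euler numerical simulations of sliding mode systems. INRIA Research Report 6886, arXiv:0904.1682, 2009.

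[2] V. Acary, B. Brogliato, Y. Orlov. Chattering-free digital sliding-mode control with state observer and disturbance rejection. *IEEE Trans. Automat. Control* 57, 2012.

[3] H. Brézis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

[4] B. Brogliato, A. Polyakov. Digital implementation of sliding-mode control via the implicit method: a tutorial. *Int. J. Robust Nonlinear Control* 31, 2021.

[5] D. Chazan, W. Miranker. Chaotic relaxation. *Linear Algebra Appl.* 2, 1969.

[6] W. Desch, J. Turi. The stop operator related to a convex polyhedron. *J. Differential Equations* 157, 1999.

[7] Z. Galias, X. Yu. Euler's discretization of single input sliding-mode control systems. *IEEE Trans. Automat. Control* 52, 2007.

[8] B. Gärtner, M. Jaggi, C. Maria. An exponential lower bound on the complexity of regularization paths. *J. Comput. Geom.* 3, 2012.

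[9] O. Huber, V. Acary, B. Brogliato. Lyapunov stability and performance analysis of the implicit discrete sliding mode control. *IEEE Trans. Automat. Control* 61, 2016. See also arXiv:1310.6004.

[10] P. Krejčí. Evolution variational inequalities and multidimensional hysteresis operators. In *Nonlinear Differential Equations*, Chapman & Hall/CRC, 1999.

[11] P. Krejčí, A. Vladimirov. Lipschitz continuity of polyhedral Skorokhod maps. *Z. Anal. Anwendungen* 20, 2001.

[12] J. Mairal, B. Yu. Complexity analysis of the Lasso regularization path. *Proc. ICML*, 2012.

[13] R. H. Nochetto, G. Savaré, C. Verdi. A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations. *Comm. Pure Appl. Math.* 53, 2000.

[14] J. Rulla. Error analysis for implicit approximations to solutions to Cauchy problems. *SIAM J. Numer. Anal.* 33, 1996.

[15] R. Seeber. Proper implicit discretization of arbitrary-order robust exact differentiators. arXiv:2404.02770, 2024.
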